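# A SHORT CONVERGENCE PROOF FOR THE NEWTON-LIKE METHOD WITH MODIFIED RIGHT-HAND-SIDE VECTOR

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Krejić and Lužanin proved that their MRV method converges q-linearly, with any prescribed ratio, to a nonsingular zero of a $C^1$ mapping. They assume that the initial point is close to the zero, the fixed matrix is close to the Jacobian there, and the relaxation parameters are small. We derive this theorem from one identity and the triangle inequality, without auxiliary lemmas. The proof allows any bound on the parameters, at the price of a smaller, explicit neighborhood for the matrix. The same estimates prove local convergence for the optimal parameter.

## 1. INTRODUCTION

Let $F:R^n\to R^n$ be a $C^1$ mapping, and suppose that we seek a solution of

$$F(x)=0. \tag{1.1}$$

The fixed Newton (chord) method saves work by using one matrix $A$ in all its linear systems. Krejić and Lužanin [7] proposed to keep this feature and to let the current Jacobian act on the right-hand side instead. With $E$ the identity matrix and $H(x)=F'(x)-A$, their method reads as follows.

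*Algorithm MRV:* (Modification of the Right-hand-side Vector)

Choose $x^0\in R^n$ and a nonsingular $A\in R^{n\times n}$.

For $k=0,1,2,\dots$

- Step 1. Choose $\alpha_k\in R$ and compute $s^k$ from

$$As^k=-F(x^k)+\alpha_kH(x^k)F(x^k). \tag{1.2}$$

- Step 2. Set $x^{k+1}=x^k+s^k$.

The main result of [7], Theorem 2.4, concerns a zero $x^*$ at which $F'$ is nonsingular. It states that for each $r\in(0,1)$ there are $\varepsilon,\delta,\overline\alpha>0$ such that the conditions $\|x^0-x^*\|\le\varepsilon$, $\|A-F'(x^*)\|\le\delta$ and $|\alpha_k|<\overline\alpha$ imply $\|x^{k+1}-x^*\|\le r\|x^k-x^*\|$ for all $k$.

The proof in [7] rewrites (1.2) as a quasi-Newton equation with the matrix $(E-\alpha_kH(x^k))^{-1}A$. This matrix must then be shown to exist, to have a uniformly bounded inverse, and to lie near $F'(x^*)$. These steps use a Neumann series, the Banach perturbation lemma and a continuity argument about a reference parameter. A second result, [7, Theorem 3.2], treats an optimal choice of $\alpha_k$ by citing the inexact Newton theorem of Dembo, Eisenstat and Steihaug [5].

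Classical theory offers other routes. As noted in [7], where the observation is credited to the referee, MRV is a Newton-like method with the approximate inverse $A^{-1}(E-\alpha_kH(x^k))$. One could therefore argue as Broyden, Dennis and Moré [3] do for inverse updates, after estimating the distance from this matrix to $F'(x^*)^{-1}$. One could also view MRV as a chord method with errors in the function values; Kelley [6, Chapter 5] analyzes such errors for Lipschitz continuous $F'$. Damped variants of MRV are studied in [1, 2]. We have not had access to the full texts of those two papers and make no comparison with their proofs.

Here we leave (1.2) unsolved and add $A(x^k-x^*)$ to both sides. The left side becomes $A$ times the new error, and the right side becomes a sum of two small terms. No approximate Jacobian or approximate inverse has to be constructed for the step, and no convergence theorem is quoted. The ingredients are standard. The splitting of the error is the usual one for the chord method [6, 8], and lower bounds are used in place of inverses in, for example, [4]. Our contribution is only the resulting short proof, with its explicit constants and its freedom in the choice of $\overline\alpha$.

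Section 2 proves the main theorem, and Section 3 deals with the optimal parameter. Section 4 gives two examples concerning the hypotheses, and Section 5 contains closing remarks.

## 2. CONVERGENCE RESULT

The *basic assumptions* are those of [7]: $F$ is continuously differentiable, $F(x^*)=0$, and $J=F'(x^*)$ is nonsingular.

We fix any norm on $R^n$ and use the induced matrix norm. (Measuring $A-J$ in another matrix norm would only rescale $\delta$.) Put $m=1/\|J^{-1}\|$ and $L=\|J\|$, so that

$$m\|y\|\le\|Jy\|\le L\|y\|\qquad\text{for all } y\in R^n.$$

**Theorem 2.1.** *Suppose that the basic assumptions hold. Let $r\in(0,1)$ and $\overline\alpha>0$ be arbitrary, and put*

$$\delta=\frac{rm}{4+8\overline\alpha L}.$$

*There is $\varepsilon>0$ such that, whenever $\|x^0-x^*\|\le\varepsilon$, $\|A-J\|\le\delta$ and $|\alpha_k|\le\overline\alpha$ for all $k$, Algorithm MRV is well defined and*

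$$\|x^{k+1}-x^*\|\le r\|x^k-x^*\|,\qquad k=0,1,\dots. \tag{2.1}$$

*In particular, $x^k\to x^*$ q-linearly.*

*Proof.* Write $e=x-x^*$. By the definition of the derivative and the continuity of $F'$ at $x^*$, there is $\varepsilon>0$ such that

$$\|F(x)-Je\|\le\delta\|e\|,\qquad \|F'(x)-J\|\le\delta\qquad\text{for }\|e\|\le\varepsilon. \tag{2.2}$$

Since $\|A-J\|\le\delta\le m/2\le L$, the triangle inequality gives, for these $x$ and all $y$,

$$\begin{aligned}
\|Ay\|&\ge\tfrac m2\|y\|, &\qquad \|Ae-F(x)\|&\le2\delta\|e\|,\\
\|H(x)\|&\le2\delta, &\qquad \|F(x)\|&\le2L\|e\|.
\end{aligned} \tag{2.3}$$

The first inequality shows that $A$ is nonsingular. Now let $x=x^k$ satisfy $\|e\|\le\varepsilon$. Adding $Ae$ to both sides of (1.2) gives

$$A(x^{k+1}-x^*)=[Ae-F(x)]+\alpha_kH(x)F(x). \tag{2.4}$$

Hence, by (2.3),

$$\tfrac m2\|x^{k+1}-x^*\|\le(2+4\overline\alpha L)\,\delta\,\|e\|=\tfrac m2\,r\,\|e\|.$$

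This is (2.1). It also gives $\|x^{k+1}-x^*\|\le\varepsilon$, so the theorem follows by induction. $\square$

Fixing any value of $\overline\alpha$, say $\overline\alpha=1$, yields [7, Theorem 2.4] in full. The choice $A=F'(x^0)$, used in the experiments of [7], needs no separate hypothesis, because (2.2) gives $\|F'(x^0)-J\|\le\delta$ as soon as $\|x^0-x^*\|\le\varepsilon$.

## 3. THE OPTIMAL CHOICE OF $\alpha_k$

At the point $x=x^k$, let $s(\alpha)$ be the step (1.2) with parameter $\alpha$. Its residual in the Newton system is

$$\rho(\alpha)=F(x)+F'(x)s(\alpha)=-v+\alpha u, \tag{3.1}$$

where

$$v=H(x)A^{-1}F(x),\qquad u=F'(x)A^{-1}H(x)F(x).$$

The optimal parameter of [7] minimizes $\|\rho(\alpha)\|_2$. It equals $\langle v,u\rangle/\langle u,u\rangle$ if $u\ne0$, and every $\alpha$ is optimal if $u=0$. We need only its consequence

$$\|\rho(\alpha_k)\|_2\le\|\rho(0)\|_2. \tag{3.2}$$

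By equivalence of norms, there is $c\ge1$ such that $\|y\|_2\le\|z\|_2$ implies $\|y\|\le c\|z\|$.

**Theorem 3.1.** *Suppose that the basic assumptions hold. Let $r\in(0,1)$, and put*

$$\delta=\frac{rm}{4+16cL/m}.$$

*There is $\varepsilon>0$ such that, whenever $\|x^0-x^*\|\le\varepsilon$, $\|A-J\|\le\delta$ and every $\alpha_k$ satisfies (3.2), Algorithm MRV is well defined and (2.1) holds.*

*Proof.* Choose $\varepsilon$ as in (2.2). Since $\delta\le m/2$, the inequalities (2.3) hold again. By (2.2), the first two of them also hold with $F'(x)$ in place of $A$.

Let $x=x^k$ satisfy $\|e\|\le\varepsilon$. From (3.2) and (2.3) we obtain

$$\|\rho(\alpha_k)\|\le c\,\|H(x)A^{-1}F(x)\|\le c\cdot2\delta\cdot\tfrac2m\cdot2L\|e\|.$$

The definition of $\rho$ gives the analogue of (2.4),

$$F'(x)(x^{k+1}-x^*)=[F'(x)e-F(x)]+\rho(\alpha_k).$$

Therefore

$$\tfrac m2\|x^{k+1}-x^*\|\le(2+8cL/m)\,\delta\,\|e\|=\tfrac m2\,r\,\|e\|,$$

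and induction finishes the proof. $\square$

The norm in Theorem 3.1 is arbitrary. Applying the theorem to the norm $\|y\|_*=\|Jy\|$ gives [7, Theorem 3.2], since small enough neighborhoods of $x^*$ and $J$ in the original norm lie inside the required ones.

## 4. EXAMPLES

The first example shows that $\delta$ must shrink as $\overline\alpha$ grows.

**Example 4.1.** Let $n=1$ and $F(x)=x$, so that $m=L=1$. For $A=1-d$ with $0<d<1$, and $\alpha_k=-\overline\alpha$, the iteration is

$$x^{k+1}=-\frac{d(1+\overline\alpha)}{1-d}\,x^k.$$

The conclusion of Theorem 2.1 can therefore hold only if $\delta<r/(1+\overline\alpha)$. For this problem, the value $\delta=r/(4+8\overline\alpha)$ given by the theorem is within a factor of $8$ of the best possible, for all $r$ and $\overline\alpha$.

The second example shows that the optimal parameter admits no uniform bound, so Theorem 3.1 is not a special case of Theorem 2.1.

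**Example 4.2.** Let $n=2$, $0<\tau<1$, and

$$F(x)=\begin{pmatrix}x_1\\2x_2\end{pmatrix},\qquad A=\begin{pmatrix}1-\tau&\tau\\0&2\end{pmatrix}.$$

The vectors in (3.1) are

$$v=\frac{\tau}{1-\tau}\begin{pmatrix}x_1-x_2\\0\end{pmatrix},\qquad u=\frac{\tau}{1-\tau}\begin{pmatrix}x_1-2x_2\\0\end{pmatrix}.$$

For $x_1\ne2x_2$ the optimal parameter is $(x_1-x_2)/(x_1-2x_2)$. It is unbounded in every neighborhood of $x^*=0$, although $A\to J$ as $\tau\to0$.

## 5. CONCLUSIONS

Local convergence of the MRV method at a nonsingular zero follows directly from the identity (2.4). The correction term already contains the small factor $H(x^k)$, so the relaxation parameters need only be bounded, provided that $A$ is close enough to $F'(x^*)$. For the optimal parameter, the same estimates apply with $F'(x^k)$ in place of $A$.

The results are local and give a linear rate. They do not quantify the advantage over the fixed Newton method that was observed numerically in [7].
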